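# Doubly Robust Emulation: A Sharp Law in the Number of Output Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when logged contextual bandit data can stand in for a live experiment. The logging policy is unknown and may be adaptive, and we hold imperfect models of that policy and of the rewards. For estimating an average, the doubly robust technique makes the bias a product of the two model errors. However, experiments are also used to run tests, fit models and learn policies. The goal here is to reproduce, from the log alone, the distribution of whatever a given procedure would have returned in the experiment.

We determine the optimal error of this task up to a logarithmic factor. If the models have relative errors $\varepsilon_p$ and $\varepsilon_r$, and the procedure reads $T$ observations and returns $b\le T$ bits, the minimax error in total variation is of order $\varepsilon_p\varepsilon_r\sqrt T+\min\{\varepsilon_p,\varepsilon_r\}\sqrt b$. The upper bound assumes nothing about the procedure and needs only slightly more data than rejection sampling with known propensities. Thus, up to logarithms, the usual product-rate condition suffices for every conclusion of at most $\sqrt T$ bits. For longer conclusions, an unavoidable first-order term can take over.

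## 1. Introduction

Logged data are valuable to the extent that they save us from running an experiment. An advertiser would like to know what a test of a new policy would have shown without spending traffic on it. A hospital would like to know which treatment rule a trial would have recommended without enrolling patients. In both cases the log records contexts, actions and rewards, but the actions were chosen by a policy that is only approximately known.

Two simple substitutes for the experiment are available. The *direct method* (DM) simulates rewards from a model. Rejection sampling by *inverse propensity scores* (IPS) filters the log using a model of the past policy. Each produces a data set that any procedure can read, and each has an error of first order in the error of its model. Dudík, Langford and Li (2011) showed that the *doubly robust* (DR) estimator of a policy's value does better: its bias is the expected product of the two errors. Their theory concerns a single average. They expected the benefit to extend to policy optimization, and supported this with experiments.

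In this paper, we determine how far the benefit extends. Take any procedure that reads $T$ observations from an experiment and returns $b$ bits. We seek an *emulator* that reads the log and has nearly the same output distribution in every environment compatible with the models. When the log is a constant factor larger than rejection sampling would require, the best worst-case error in total variation is

$$
\min\Bigl\{1,\ \ \varepsilon_p\varepsilon_r\sqrt T+\min\{\varepsilon_p,\varepsilon_r\}\sqrt{\min\{b,T\}}\Bigr\},\tag{1}
$$

up to a logarithmic factor and an additive $O(1/T)$.

For example, suppose both models have error $T^{-1/3}$. The guarantees for DM and IPS are then vacuous. Nevertheless, every algorithm that selects among $2^b$ policies can be emulated with vanishing error if $b=o(T^{2/3}/\log^3T)$. The algorithm need not be stable or minimize an empirical loss, and the number of contexts is irrelevant. At $b=T^{2/3}$, a simple learning algorithm cannot be emulated by any method.

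Section 3 proves the upper bound and Section 4 the lower bound. The main technical tool, built in Appendix A, is a smooth convex approximation to a maximum of $2^b$ expected payoffs. Its sensitivity to one observation grows as $\sqrt b$, whereas the usual soft maximum gives $b$. Section 5 draws consequences for evaluation and optimization. Our results concern statistical possibility; we make no claim of computational efficiency.

### 1.1 Prior Work

Doubly robust estimation has a long history in statistics (Robins et al., 1994). Product-of-errors guarantees are now known for orthogonal estimating equations (Chernozhukov et al., 2018), policy learning (Athey and Wager, 2021), orthogonal losses (Foster and Syrgkanis, 2023), loss-based generative models (Luedtke and Fukumizu, 2025) and particular randomization tests (Niu et al., 2024). Each uses the form of a score or loss. For arbitrary test statistics, Berrett et al. (2020) obtain a first-order bound. The product term is known to be necessary for average effects (Robins et al., 2009; Balakrishnan et al., 2023; Jin and Syrgkanis, 2024), although information about the model classes can improve it (Gu et al., 2026). Our lower bound for that term follows their constructions. To our knowledge, the second term of (1) and the matching upper bound are new.

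Our criterion is the deficiency of Le Cam (1964), restricted to finitely many decisions as in Torgersen (1970). Several ideas in the proof have precedents. Replacing observations one at a time inside a soft maximum is Lindeberg's method (Chatterjee, 2006; see also Chernozhukov et al., 2013). Comparing the gain from one observation under every prior underlies the less noisy order of channels (Körner and Marton, 1977; Makur and Polyanskiy, 2018). Nested soft maxima appear in Asadi and Abbe (2020). Our argument for decorrelating a residual is a soft version of the boosting proof of regularity lemmas (Trevisan et al., 2009).

## 2. Problem Definition and Approach

Let $\mathcal X$ be a finite set of contexts, $\mathcal A=\{1,\dots,k\}$ the actions, and $\mathcal R$ a finite set of reward values. No bound will depend on $|\mathcal X|$. The log $S$ has $n$ rounds. In round $t$, with $h_t$ denoting the preceding records:

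- A fresh context $x_t\sim\mu$ arrives.
- The past policy draws $a_t\sim p(\cdot\mid x_t,h_t)$.
- A reward $r_t\sim\varrho(\cdot\mid x_t,a_t)$ is recorded.

The triple $\theta=(\mu,\varrho,p)$ is unknown. We are given positive models $\hat p(a\mid x,h)$ and $\hat\varrho(r\mid x,a)$, fixed independently of $S$. Their relative deviations are

$$
\delta=1-p/\hat p,\qquad \Delta=1-\varrho/\hat\varrho .
$$

For binary rewards with probabilities bounded away from 0 and 1, $|\Delta|$ is the additive error of the mean reward, up to constants. For $\varepsilon_p,\varepsilon_r\in(0,1/2]$, let $\Theta$ contain all triples with $|\delta|\le\varepsilon_p$ and $|\Delta|\le\varepsilon_r$ everywhere. Write $\varepsilon_*=\min\{\varepsilon_p,\varepsilon_r\}$.

The experiment we would like to run deploys a stationary, possibly randomized policy $\pi$. It yields a set $S^\pi$ of $T$ independent records with law $\mu(x)\pi(a\mid x)\varrho(r\mid x,a)$. We assume that $\hat p(a\mid x,h)\ge c\,\pi(a\mid x)$ for some $c\in(0,1]$, and put

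$$
N=cn,\qquad \gamma=1-T/N>0 .
$$

Here $N$ is the expected yield of rejection sampling when $\hat p$ is exact, and $\gamma$ is the fraction of that yield that we give up. If $\hat p$ is stationary and $\pi=\hat p$, then $N=n$ and no overlap condition is involved.

A *$b$-bit procedure*, for an integer $b\ge1$, is any randomized map $\varphi$ from $S^\pi$ to a set $\mathcal Y$ of at most $2^b$ elements. An *emulator* is a randomized map $\psi$ from $S$ to $\mathcal Y$. Its error is

$$
\operatorname{err}(\psi,\varphi)=\sup_{\theta\in\Theta}\ \max_{Y\subseteq\mathcal Y}\ \Bigl(\Pr\nolimits_\theta[\varphi(S^\pi)\in Y]-\Pr\nolimits_\theta[\psi(S)\in Y]\Bigr).
$$

Throughout, $C$ denotes a universal constant that may change from line to line.

### 2.1 Existing Approaches

DM keeps $T$ logged contexts, draws actions from $\pi$ and rewards from $\hat\varrho$, and runs $\varphi$. The $\chi^2$-divergence of a real record from a simulated one is at most $\varepsilon_r^2$. By Pinsker's inequality, the error is at most $\varepsilon_r\sqrt T$.

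IPS accepts each record with probability $c\pi/\hat p$ and runs $\varphi$ on the first $T$ accepted records (compare Li et al., 2011). Given the past, each round has $\chi^2$-divergence at most $2c\varepsilon_p^2$ from ideal rejection sampling. The error is therefore at most $\varepsilon_p\sqrt N+1/(\gamma^2N)$, where the last term covers the chance of too few acceptances.

The better of the two methods attains (1) when $b\ge T$. It remains to treat $b\le T$.

### 2.2 Doubly Robust Emulator

We define $\psi_{\rm DR}$ as a minimizer of $\operatorname{err}(\cdot,\varphi)$. This is a finite-dimensional convex program specified by $\varphi$, $\pi$, the models and their error bounds.

We analyze it through its dual. The emulators form a compact convex set, and the expression inside $\operatorname{err}$ is affine in $\psi$. By the minimax theorem, it suffices to bound the best average error against each finitely supported prior on pairs $(\theta,Y)$.

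Absorb $Y$ into $\theta$ and let $U(\theta,y)=\mathbf I(y\in Y)$. We then face a Bayesian decision problem with a finite parameter set $\Theta_0$ and a payoff $U:\Theta_0\times\mathcal Y\to[0,1]$. We must show that the best rule based on $S$ earns nearly as much as $\varphi(S^\pi)$.

## 3. Upper Bound Analysis

Assume $b\le T$. A *belief* is a probability vector $w$ on $\Theta_0$. For a vector $w$ and a function $g$ on $\Theta_0$, let $wg$ be their pointwise product, and write

$$
w(g)=\sum_\theta w(\theta)g(\theta),\qquad w\circ g=wg-w(g)\,w .
$$

The best expected payoff under a belief $w$ is $f(w)=\max_y w(U(\cdot,y))$.

We replace $f$ by a smooth convex potential $F$. Its Hessian form is denoted $H_w[\cdot,\cdot]$, with $H_w[\sigma]=H_w[\sigma,\sigma]$. Its Bregman divergence is

$$
B_w(w')=F(w')-F(w)-\nabla F(w)[w'-w].
$$

The potential needs to be well behaved only in the directions in which an observation can move the belief. Fix $M=C_0n^3k|\mathcal R|$, where $C_0$ is a sufficiently large universal constant. A *dictionary* is a set of at most $M$ functions $\Theta_0\to[-1,1]$ that contains the constant 1 and is closed under negation. It *covers* $g:\Theta_0\to[-1,1]$ if one of its elements is uniformly within $1/n$ of $g$. Put

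$$
\Psi=\min\bigl\{\sqrt b,\ \ln^{3/2}(nk|\mathcal R|)\bigr\},\qquad \zeta=n^{-2}.
$$

Appendix A proves the following.

**Lemma 1.** *Let $\eta\in[1/n,1]$. There are numbers $1\le\Lambda\le C\Psi\sqrt b/\eta$ and $A\le C\Psi^2/\eta$, and for each dictionary a smooth convex function $F$, such that $|F-f|\le\eta$ on beliefs and enlarging the dictionary never decreases $F$. Moreover, for every belief $w$ and every covered $g$, the vector $e=w\circ g$ satisfies:*

*(a) $H_w[e]\le A$.*

*(b) $|\nabla^3F(w)[e,\sigma,\sigma]|\le\Lambda H_w[\sigma]+\zeta$ whenever $\|\sigma\|_1\le2$.*

*(c) For every belief $w'$ and every $0\le\alpha\le1/(2\Lambda)$,*

$$
H_w[\alpha e,w'-w]\le(1+\alpha\Lambda)\Bigl(B_w(w')+\tfrac12H_w[\alpha e]\Bigr)+\zeta .
$$

We will choose $\eta$ so that

$$
\Lambda\varepsilon_*\le\gamma/48.\tag{2}
$$

### 3.1 A Single Round

Fix a context, a history and a belief $w$, and suppress the first two in the notation. The deviations $\delta_a$ and $\Delta_z$, for $z=(a,r)$, are now functions of $\theta$.

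An experimental observation $z$ has probability $\pi(a)\bar\varrho(r\mid a)$, where $\bar\varrho$ is the average of $\varrho$ under $w$. It leads to the posterior $w_z=w(1-\Delta_z)/(1-w(\Delta_z))$. Let $G$ be the resulting expected increase in $F$. Let $G_{\log}$ be the expected increase after a logged observation. We will compare $G_{\log}$ with $cG$.

Put $\kappa_z=w_z-w$ and $w^s=w+s\kappa_z$ for $s\in[0,1]$. With $u=w(\Delta_z)$,

$$
\kappa_z=w^sg=w^s\circ g,\qquad\text{where}\quad g=g_{z,u,s}=\frac{u-\Delta_z}{(1-s)(1-u)+s(1-\Delta_z)} .
$$

The denominator is at least $1/2$, so $|g|\le4\varepsilon_r$. We require the dictionary to cover

$$
\frac{\delta_a}{\varepsilon_p},\qquad\frac{g_{z,u,s}}{4\varepsilon_r},\qquad\frac{\delta_a\,g_{z,u,s}}{4\varepsilon_p\varepsilon_r}\qquad\text{for all }z,\ |u|\le\varepsilon_r,\ s\in[0,1].\tag{3}
$$

These functions are $C$-Lipschitz in $(u/\varepsilon_r,s)$, so $Cn^2k|\mathcal R|$ elements suffice.

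By convexity, discarding information can only reduce $G_{\log}$. We therefore keep the logged action $a$, but keep its reward only with probability $c\pi(a)/\hat p(a)$. Otherwise we record $z=(a,\bot)$, for which we set $w_z=w$ and $\kappa_z=g=0$. In the rest of this subsection, $\mathbf E$ refers to the distribution

$$
Q(a,r)=c\pi(a)\bar\varrho(r\mid a),\qquad Q(a,\bot)=\hat p(a)-c\pi(a).
$$

Under $Q$, the action has law $\hat p$ and a reward is present with probability $c$. Also,

$$
\mathbf E[\delta_a]\equiv0,\qquad \mathbf E[\kappa_z\mid a]=0,\qquad cG=\mathbf E\int_0^1(1-s)H_{w^s}[\kappa_z]\,ds.\tag{4}
$$

The true joint law of $(\theta,z)$ is $Q(z)w_z(\theta)(1-\delta_a(\theta))$. Hence $z$ has probability $Q(z)m_z$, where $m_z=1-w_z(\delta_a)$, and its posterior is $w'_z=w_z(1-\delta_a)/m_z$. Thus

$$
G_{\log}\ge\mathbf E[m_zF(w'_z)]-F(w)=\mathbf E[m_zB_w(w'_z)].\tag{5}
$$

The argument now depends on which model is better.

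**Case $\varepsilon_p\le\varepsilon_r$.** Since $m_z(w'_z-w_z)=-w_z\circ\delta_a$, convexity gives

$$
m_zF(w'_z)\ge F(w_z)-\Xi_a(w_z),\qquad\text{where}\quad \Xi_a(v)=v(\delta_a)F(v)+\nabla F(v)[v\circ\delta_a].
$$

So $G_{\log}\ge cG-\mathbf E[\Xi_a(w_z)]$. Expand $\Xi_a(w^s)$ around $s=0$. The constant and linear terms have mean zero by the first two identities in (4). Differentiating twice, the terms containing $\nabla F$ cancel, and we are left with

$$
\frac{d^2}{ds^2}\Xi_a(w^s)=\nabla^3F(w^s)[w^s\circ\delta_a,\kappa_z,\kappa_z]-w^s(\delta_a)H_{w^s}[\kappa_z]+2H_{w^s}[\kappa_z,\,w^s\circ(\delta_ag)].
$$

This vanishes when no reward is present. Otherwise, by Lemma 1(a,b), Cauchy–Schwarz and (2), it is at most

$$
2\Lambda\varepsilon_pH_{w^s}[\kappa_z]+\zeta+8\varepsilon_p\varepsilon_r\sqrt{A\,H_{w^s}[\kappa_z]}\ \le\ \frac\gamma2H_{w^s}[\kappa_z]+\frac{64A\varepsilon_p^2\varepsilon_r^2}{\gamma}+\zeta .
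$$

Integrating against $1-s$ and using (4), we get

$$
G_{\log}\ge(1-\gamma/2)\,cG-32cA\varepsilon_p^2\varepsilon_r^2/\gamma-\zeta .
$$

**Case $\varepsilon_r<\varepsilon_p$.** Put

$$
\tau=4\varepsilon_r\Lambda\le\gamma/12,\qquad \bar H=\mathbf E\,H_w[\kappa_z],\qquad X=16cA\varepsilon_p^2\varepsilon_r^2 .
$$

Lemma 1(b) gives $\frac d{ds}H_{w^s}[\kappa_z]\le\tau H_{w^s}[\kappa_z]+\zeta$. By Grönwall's inequality and (4),

$$
cG\le e^\tau(\bar H+\zeta)/2.\tag{6}
$$

Next apply Lemma 1(c) to (5), with $\alpha=4\varepsilon_r$ and $\alpha e=\kappa_z$. Since $m_z\le1+\varepsilon_p$ and $\mathbf E[m_z]=1$,

$$
G_{\log}\ge\frac{\mathbf E\,H_w[\kappa_z,\,m_z(w'_z-w)]}{1+\tau}-\frac{(1+\varepsilon_p)\bar H}{2}-\zeta .
$$

With $g$ taken at $s=0$, we have

$$
m_z(w'_z-w)=\kappa_z-w\circ\delta_a-w\circ(\delta_ag).
$$

The first term contributes $\bar H$ to the numerator. The second contributes zero by (4). The third contributes at most $\sqrt{\bar HX}$ in absolute value, by Lemma 1(a) and Cauchy–Schwarz. Lemma 1(a) also gives $\bar H\le16cA\varepsilon_r^2$, so $\varepsilon_p\bar H\le\sqrt{\bar HX}$. Therefore

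$$
G_{\log}\ge(1-2\tau)\frac{\bar H}2-\frac32\sqrt{\bar HX}-\zeta\ \ge\ \Bigl(1-2\tau-\frac\gamma4\Bigr)\frac{\bar H}2-\frac{9X}{2\gamma}-\zeta .
$$

Now use (6) and $(1-2\tau-\gamma/4)e^{-\tau}\ge1-\gamma/2$. In both cases, we have shown that

$$
G_{\log}\ \ge\ (1-\gamma/2)\,cG-\frac{72cA\varepsilon_p^2\varepsilon_r^2}{\gamma}-2\zeta.\tag{7}
$$

### 3.2 All Rounds

Draw $\theta$ from the prior and generate the log. Given $\theta$ and the contexts, independently generate auxiliary observations $o_1,\dots,o_n$. With probability $(1-\gamma/2)c$, the observation $o_t$ is an action and reward obtained by running $\pi$ on $x_t$. Otherwise it is blank.

For $t=0,\dots,n$, let $w_t$ be the posterior given all contexts, the first $t$ logged records, and $o_{t+1},\dots,o_n$. Start with the dictionary $\{\pm1\}$, and in round $t$ add a symmetric cover of (3) for $(x_t,h_t)$. The total size stays below $M$. Let $F_t$ be the potential after round $t$, so that $F_t\ge F_{t-1}$.

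Condition on all contexts, on $h_t$, and on $o_{t+1},\dots,o_n$. This fixes $F_t$ and a belief $w$. Observing the logged pair $(a_t,r_t)$ turns $w$ into $w_t$, and observing $o_t$ instead turns it into $w_{t-1}$. Given $\theta$, both observations have their stated laws under this conditioning, because future contexts are independent of the past. The conditional mean of $F_t(w_t)-F_t(w_{t-1})$ is thus $G_{\log}-(1-\gamma/2)cG$. Adding (7) over the rounds gives

$$
\mathbf E f(w_n)\ \ge\ \mathbf E f(w_0)-2\eta-\frac{72NA\varepsilon_p^2\varepsilon_r^2}{\gamma}-\frac2n.\tag{8}
$$

The left side is the payoff of the best rule based on $S$. One rule available with the information behind $w_0$ runs $\varphi$ on the first $T$ nonblank records. The number of nonblank records has mean $T+\gamma N/2$ and variance at most $N$. By Chebyshev's inequality, $\mathbf Ef(w_0)$ is at least the payoff of $\varphi(S^\pi)$ minus $4/(\gamma^2N)$.

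Finally, take

$$
\eta=\frac{C_1\Psi}{\gamma}\bigl(\varepsilon_p\varepsilon_r\sqrt N+\varepsilon_*\sqrt b\bigr)+\frac1n
$$

with a large universal constant $C_1$. If $\eta\le1$, then (2) holds and the term containing $A$ in (8) is at most $\eta$. If $\eta>1$, the bound below is trivial. Together with Section 2.2, this proves our main result.

**Theorem 1.** *Let $1\le b\le T<N$. For every $b$-bit procedure $\varphi$,*

$$
\operatorname{err}(\psi_{\rm DR},\varphi)\ \le\ \frac{C\Psi}{\gamma}\Bigl(\varepsilon_p\varepsilon_r\sqrt N+\min\{\varepsilon_p,\varepsilon_r\}\sqrt b\Bigr)+\frac{C}{\gamma^2N},
$$

*where $\Psi=\min\{\sqrt b,\ \ln^{3/2}(nk|\mathcal R|)\}$ and $C$ is universal. The past policy and its model may both depend on the history.*

For DM and IPS, a model error is multiplied by the square root of the size of the *input*. For the DR emulator, the smaller model error is multiplied by the square root of the size of the *output*. The size of the input multiplies only the product of the two errors.

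## 4. Lower Bound Analysis

We now show that both terms are necessary, even for stationary past policies and binary rewards. Assume $1\le b\le T<N\le2T$.

Let $\pi$ be uniform on actions 1 and 2. Let $\hat p$ give each of them probability $c/2$, with any remaining mass on a third action. Let $\mu$ be uniform and $\hat\varrho\equiv1/2$. We use perturbations of the form

$$
p(1\mid x)=\tfrac c2(1+u_x),\qquad p(2\mid x)=\tfrac c2(1-u_x),\qquad \varrho(1\mid x,1)=\tfrac12(1+v_x),
$$

with the other actions' rewards unchanged. They lie in $\Theta$ if $|u_x|\le\varepsilon_p$ and $|v_x|\le\varepsilon_r$.

### 4.1 The Product Term

Let $|\mathcal X|$ be even, and draw signs $\sigma_x$ uniformly subject to $\sum_x\sigma_x=0$. Put

$$
u_x=\varepsilon_p\sigma_x,\qquad v_x=\frac{\varepsilon_r\sigma_x}{2(1+\varepsilon_p\sigma_x)} .
$$

The probability of each logged pair $(a,r)$ given $x$ is then affine in $\sigma_x$, with the unperturbed probability as its constant term. As $|\mathcal X|\to\infty$, the $n$ logged contexts become distinct and their signs become independent. So the total variation between the unperturbed law of $S$ and its law averaged over $\sigma$ tends to zero.

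In the experiment, however, the probability of $(a,r)=(1,1)$ falls from $1/4$ by $\varepsilon_p\varepsilon_r/(8(1-\varepsilon_p^2))$ for every $\sigma$. The two binomial laws of the number of such records have total variation at least $C^{-1}\min\{1,\varepsilon_p\varepsilon_r\sqrt T\}$. Let $\varphi$ be the one-bit test that attains this distance. For large $|\mathcal X|$, every emulator has error at least a third of it.

### 4.2 The Length Term

Let $|\mathcal X|=\lceil200N\rceil$, so that $q=N/|\mathcal X|\in[1/201,1/200]$. Put $m=\min\{b,\lfloor\varepsilon_*^{-2}\rfloor\}$, so that $\varepsilon_*\sqrt m\le1$.

The procedure $\varphi$ returns $y\in\{0,1\}^m$, indexed by the first $m$ contexts. It sets $y_x=1$ exactly when $x$ occurs once in $S^\pi$, with $(a,r)=(1,1)$. One may read $y$ as a learned policy that plays action 1 where its only trial succeeded. Writing $|y|=\sum_xy_x$,

$$
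\mathbf E|y|=\frac{mT}{4|\mathcal X|}\Bigl(1-\frac1{|\mathcal X|}\Bigr)^{T-1}\ge\frac{mq(1-q)}8 .
$$

Give each context an independent uniform sign $\sigma_x$, and independently set

$$
(u_x,v_x)=\begin{cases}(0,\ \varepsilon_*\sigma_x)&\text{with probability }2/3,\\ (-\varepsilon_*\sigma_x,\ 0)&\text{with probability }1/3.\end{cases}
$$

At every context, one of the two models is exact.

For either data set, let $n_x$ count the records with context $x$ and action 1 or 2. Then $\mathbf E[n_x(n_x-1)]\le q^2$, and $\mathbf E[n_xn_{x'}]\le q^2$ for $x\ne x'$. Given the data, the signs remain independent. Their posterior means $\bar\sigma_x$ have three properties:

- Always $|\bar\sigma_x|\le\varepsilon_*n_x$. Indeed, given which model is perturbed at $x$, the mean is $\tanh(j\operatorname{artanh}\varepsilon_*)$ for an integer $|j|\le n_x$.
- In the experiment, $y_x=1$ implies $\bar\sigma_x=2\varepsilon_*/3$.
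- In the log, $n_x\le1$ implies $\bar\sigma_x\le\varepsilon_*/3$. A single record $(1,1)$, $(1,0)$ or $(2,\cdot)$ gives $\varepsilon_*/3$, $-\varepsilon_*$ or $\varepsilon_*/3$, respectively.

To detect this difference, we use the payoff

$$
U(\sigma,y)=\operatorname{Im}\prod_{x\le m}\Bigl(1+\frac{i\sigma_xy_x}{\sqrt m}\Bigr)-\frac{\varepsilon_*|y|}{3\sqrt m}.
$$

Every partial product has modulus at most $\sqrt e$, so $|U|\le2$. Taking the expectation given the data and $y$ replaces $\sigma_x$ by $\bar\sigma_x$. By Taylor's theorem, the result differs from

$$
\frac1{\sqrt m}\sum_{x\le m}y_x\Bigl(\bar\sigma_x-\frac{\varepsilon_*}3\Bigr)\tag{9}
$$

by at most $m^{-1}\sum_{x\ne x'}|\bar\sigma_x\bar\sigma_{x'}|$. This remainder has mean at most $\varepsilon_*^2mq^2\le\varepsilon_*\sqrt m\,q^2$.

For $\varphi$, the mean of (9) is at least $\varepsilon_*\sqrt m\,q(1-q)/24$. For any emulator, each summand in (9) is at most $\varepsilon_*n_x(n_x-1)$, so the mean is at most $\varepsilon_*\sqrt m\,q^2$. The expected payoffs therefore differ by at least

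$$
\varepsilon_*\sqrt m\Bigl(\frac{q(1-q)}{24}-3q^2\Bigr)\ge10^{-4}\,\varepsilon_*\sqrt m .
$$

They also differ by at most $4\operatorname{err}(\psi,\varphi)$. Since $\varepsilon_*\sqrt m\ge\min\{\varepsilon_*\sqrt b,1/2\}$, choosing the harder of our two constructions yields the following.

**Theorem 2.** *Let $\varepsilon_p,\varepsilon_r\in(0,1/2]$, $c\in(0,1]$ and $1\le b\le T<N\le2T$. There is a problem with binary rewards and at most three actions, and a $b$-bit procedure $\varphi$, for which every emulator satisfies*

$$
\operatorname{err}(\psi,\varphi)\ \ge\ \frac1C\min\Bigl\{1,\ \varepsilon_p\varepsilon_r\sqrt T+\min\{\varepsilon_p,\varepsilon_r\}\sqrt b\Bigr\}.
$$

For $N=2T$, Theorems 1 and 2 together with Section 2.1 establish (1). The second term persists even when $\Delta\delta\equiv0$, in which case the DR estimate of every policy's value is exactly unbiased. An analysis of the bias of averages cannot detect it.

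## 5. Consequences

We now let $N\to\infty$, with $n$, $k$ and $|\mathcal R|$ at most polynomial in $N$.

### 5.1 Policy Evaluation

For bounded $b$, the factor $\Psi$ is bounded. If $\varepsilon_p\varepsilon_r=o(N^{-1/2})$, we can let $\gamma\to0$ slowly enough that the error in Theorem 1 vanishes. Every test on an experiment of size $T=(1-\gamma)N$ then has an offline counterpart with the same level and power, up to $o(1)$ uniformly over $\Theta$. By Theorem 2, this product condition is necessary in the worst case.

Estimates and confidence intervals on a grid of polynomial size have $b=O(\log N)$. They keep their distribution and coverage under a product condition stronger by a factor of $\sqrt{\log N}$. The estimand need not be differentiable, and the estimator need not be asymptotically normal.

### 5.2 Policy Optimization

Let $\pi$ be an exploration policy, and let $\varphi$ be any algorithm that selects one of $2^b$ policies. Suppose that in some environment its output has a given property with probability $1-\alpha$. The property might be a regret bound, a safety constraint, or exact identification of the best policy. The emulator's output then has that property with probability at least $1-\alpha-\operatorname{err}(\psi_{\rm DR},\varphi)$. One emulator serves for all properties and all $\theta\in\Theta$.

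Since $\varepsilon_*^2\le\varepsilon_p\varepsilon_r$, the two theorems give a threshold.

**Corollary 1.** *If $\varepsilon_p\varepsilon_r=o(N^{-1/2}\log^{-3}N)$, there is $T=(1-o(1))N$ for which all procedures with $b\le\sqrt N$ can be emulated with error $o(1)$. The exponent $1/2$ cannot be increased: if $\varepsilon_p=\varepsilon_r=N^{-1/4-\alpha}$ with fixed $0<\alpha<1/4$, and $N/2\le T<N$, then some procedure with $\lceil N^{1/2+2\alpha}\rceil$ bits has emulation error bounded away from zero.*

## 6. Conclusions

Double robustness is available for every procedure whose output is short enough, and (1) says how short. The familiar product of errors governs evaluation. Emulating a learner adds a first-order cost that grows as the square root of the description length of what is learned.

Several questions remain. Our emulator solves a very large convex program and uses the error bounds as inputs, so it would be useful to identify learners that admit efficient, adaptive emulators. We also assumed finite spaces and uniform relative errors, and we have not determined the exact logarithmic factor.

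## Appendix A. Multilevel Potential

We prove Lemma 1. Before choosing $y$, the decision maker is allowed to make $J$ side bets on $\theta$, each assembled from dictionary elements. The bets barely change the payoff. However, a bet can be improved whenever the payoff it leaves unexplained is correlated with a dictionary element. Such correlations are therefore small at the later levels, where the soft maximum is sharpest.

### A.1 Construction

Recall that $b\le n$ and $1/n\le\eta\le1$. For $1\le j\le J+1$, set

$$
J=\lfloor\log_4b\rfloor,\quad \beta=\frac{4b}\eta,\quad \beta_j=4^{j-J-1}\beta,\quad \lambda=\frac{\eta}{6(J+1)},\quad L=\ln(2^{16}n^7M),\quad s_j=\sqrt{\frac{\lambda L}{\beta_j}} .
$$

Then $4/\eta\le\beta_1\le16/\eta$, $\ \beta\le4n^2$, and $J+1\le n$.

A *path* is $\omega=(\omega_1,\dots,\omega_J,\omega_{J+1})$, where $\omega_{J+1}=y\in\mathcal Y$ and each other $\omega_j$ is a finite word over the dictionary. A word of length $l$ has weight $\nu=\frac12(2M)^{-l}$, and each $y$ has weight $\nu=1/|\mathcal Y|$. The weights at each level sum to at most one.

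The word $\omega_j$ defines a function $W_j$ on $\Theta_0$. The empty word gives $W_j\equiv1$. Appending $g$ replaces $W_j$ by $W_j(1+s_jg)$, clipped to $[1-2\lambda,1+2\lambda]$. Define

$$
U_{J+1}=U(\cdot,y),\qquad U_j=W_jU_{j+1}-\frac{(W_j-1)^2}{2\lambda}.\tag{10}
$$

By backward induction, $|U_j|\le2$ and $|U_j-U_{j+1}|\le6\lambda$. Hence $|U_1-U(\cdot,y)|\le\eta$. Now define

$$
V_{J+1}(\omega)=w(U_1),\qquad V_{j-1}(\omega_{<j})=\frac1{\beta_j}\ln\sum_{\omega_j}\nu(\omega_j)\,e^{\beta_jV_j(\omega_{\le j})},\qquad F(w)=V_0 .
$$

This function is convex. The payoffs are bounded, so it is smooth and we may differentiate under the sums. Enlarging the dictionary only adds positive terms.

Clearly $F\le f+\eta$. Keeping only the empty words and the best $y$ gives

$$
F\ge f-\sum_{j\le J}\frac{\ln2}{\beta_j}-\frac{b\ln2}\beta\ge f-\eta .
$$

### A.2 Derivatives

Fix a belief $w$. Generate a random path by drawing $\omega_j$, given $\omega_{<j}$, with probability $\nu(\omega_j)e^{\beta_j(V_j-V_{j-1})}$. In this appendix, $\mathbf E$ and $\Pr$ refer to this path, and $\mathbf E_j$ conditions on $\omega_{\le j}$.

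For a direction $\sigma$, put

$$
v^\sigma=\sigma(U_1),\qquad d_j^\sigma=\mathbf E_jv^\sigma-\mathbf E_{j-1}v^\sigma,\qquad Z^\sigma=\sum_{j=1}^{J+1}\beta_jd_j^\sigma .
$$

If $\|\sigma\|_1\le2$, then $|v^\sigma|\le4$, $|d_j^\sigma|\le8$ and $\sum_j\beta_j|d_j^\sigma|\le16\beta$.

The derivative of $V_j$ in direction $\sigma$ is $\mathbf E_jv^\sigma$. So the derivative of the log-probability of a path is $Z^\sigma$. Consequently $\nabla F(w)[\sigma]=\mathbf Ev^\sigma$ and $H_w[e,\sigma]=\mathbf E[Z^ev^\sigma]$. With $\beta_0=0$, orthogonality of martingale increments gives

$$
H_w[\sigma]=\sum_{j=1}^{J+1}\beta_j\mathbf E(d_j^\sigma)^2=\sum_{j=0}^J(\beta_{j+1}-\beta_j)\,\mathbf E(v^\sigma-\mathbf E_jv^\sigma)^2 .\tag{11}
$$

Differentiate once more. The derivative of $\mathbf E_jv^\sigma$ depends only on $\omega_{\le j}$, so it is orthogonal to $v^\sigma-\mathbf E_jv^\sigma$ and contributes nothing. Thus

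$$
\nabla^3F(w)[e,\sigma,\sigma]=\sum_{j=0}^J(\beta_{j+1}-\beta_j)\,\mathbf E\bigl[Z^e(v^\sigma-\mathbf E_jv^\sigma)^2\bigr].\tag{12}
$$

### A.3 Small Increments

Fix a dictionary element $g$ and a level $1\le j\le J$. Define

$$
\xi=w\Bigl(g\,W_1\cdots W_j\Bigl(U_{j+1}-\frac{W_j-1}\lambda\Bigr)\Bigr).
$$

By (10), $U_1-W_1\cdots W_jU_{j+1}$ depends on the path only through $\omega_{\le j}$. The same is therefore true of $v^{wg}-\xi$, and

$$
d_{j+1}^{wg}=\mathbf E_{j+1}\xi-\mathbf E_j\xi.\tag{13}
$$

Consider appending $g$ to $\omega_j$ while leaving the rest of the path fixed. As a function of $W_j$, the payoff $U_j$ is a concave quadratic. Its maximizer $1+\lambda U_{j+1}$ lies in the clipping interval, so clipping can only increase $U_j$. Expand the quadratic and multiply by $W_1\cdots W_{j-1}>0$. Since $(1+2\lambda)^{J+1}\le2$, the terminal value $V_{J+1}$ increases by at least $s_j\xi-s_j^2/\lambda$.

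For $i\ge j$, let $D_i$ be the resulting change in $V_i$. For $i>j$, the recursion and $\beta_i\ge\beta_j$ give

$$
D_{i-1}=\frac1{\beta_i}\ln\mathbf E_{i-1}e^{\beta_iD_i}\ge\frac1{\beta_j}\ln\mathbf E_{i-1}e^{\beta_jD_i}.
$$

Iterating, and using $\beta_js_j^2/\lambda=L$, we obtain

$$
e^{\beta_jV_j(\omega_{<j},\,\omega_jg)}\ \ge\ e^{\beta_jV_j(\omega_{\le j})}\ \mathbf E_j\,e^{\beta_js_j\xi-L}.
$$

Multiply by $\nu(\omega_jg)e^{-\beta_jV_{j-1}}$, where $\nu(\omega_jg)=\nu(\omega_j)/(2M)$, and sum over $\omega_j$. The left side becomes the conditional probability that the $j$th word ends in $g$, which is at most one. Hence $\mathbf E\,e^{\beta_js_j\xi}\le2Me^L$. Applying this to $-g$ as well,

$$
\mathbf E\exp\bigl(\sqrt{\lambda L\beta_j}\,|\xi|\bigr)\le4Me^L\le e^{2L}.
$$

By Jensen's inequality, the same bound holds for both conditional expectations in (13). By Markov's inequality, each exceeds $3\sqrt{L/(\lambda\beta_j)}$ in absolute value with probability at most $e^{-L}$. So, except with probability $2e^{-L}$,

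$$
|d_{j+1}^{wg}|\le12\sqrt{L/(\lambda\beta_{j+1})}.
$$

Now let $g$ be covered by a dictionary element $g'$, and let $e=w\circ g$. Write

$$
e=wg'-w(g')\,w+w\circ(g-g').
$$

The preceding bound applies to the first two terms, using the elements $g'$ and 1. The last term changes each increment $d_j$ by at most $8/n\le8\sqrt{L/(\lambda\beta_j)}$, because $\lambda\beta_j\le n$. At the first level, $|d_1^e|\le8$ and $\lambda\beta_1\le3$. Altogether, the event

$$
|d_j^e|\le32\sqrt{L/(\lambda\beta_j)}\qquad\text{for all }1\le j\le J+1\tag{14}
$$

fails with probability $P\le4ne^{-L}$. Our choice of $L$ ensures that $2^{14}n^4P\le\zeta$. On the event (14),

$$
\sum_j\beta_j|d_j^e|\le\Lambda:=64\sqrt{L\beta/\lambda}.
$$

### A.4 The Three Inequalities

For (a), combine (11) and (14):

$$
H_w[e]\le\frac{1024(J+1)L}\lambda+128\beta P\ \le\ A:=\frac{1024(J+1)L}\lambda+1 .
$$

For (b), split (12) according to (14). That event contributes at most $\Lambda H_w[\sigma]$ in absolute value. Its complement contributes at most $1024\beta^2P\le\zeta$.

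For (c), let $V'_j$ be the values at the belief $w'$, and put $\sigma=w'-w$. Define

$$
I_j=(V'_j-V_j)-(V'_{j-1}-V_{j-1}).
$$

Then $|I_j|\le8$ and $\mathbf E_{j-1}e^{\beta_jI_j}=1$. With $\phi(x)=e^x-1-x\ge0$, it follows that

$$
B_j:=-\mathbf E_{j-1}I_j=\mathbf E_{j-1}\phi(\beta_jI_j)/\beta_j\in[0,8].
$$

Since $v^\sigma=F(w')-F(w)+\sum_jI_j$, we have $B_w(w')=\sum_j\mathbf EB_j$.

Let $z_j=\alpha\beta_jd_j^e$ and $Z_j=z_1+\dots+z_j$. The sequence $Z_j$ is a mean-zero martingale, so

$$
H_w[\alpha e,\sigma]=\mathbf E[Z_{J+1}v^\sigma]=\sum_j\mathbf E[Z_jI_j]=\sum_j\mathbf E[z_jI_j-Z_{j-1}B_j].\tag{15}
$$

On the event (14), all $|z_j|$ and $|Z_j|$ are at most $\tau=\alpha\Lambda\le1/2$. For $|z|\le\tau$, Young's inequality gives

$$
zx\le\phi(x)+(1+z)\ln(1+z)-z\le\phi(x)+(1+\tau)z^2/2 .
$$

On that event, the $j$th integrand in (15) is thus at most the nonnegative quantity

$$
\frac{\phi(\beta_jI_j)}{\beta_j}+\frac{(1+\tau)z_j^2}{2\beta_j}+\tau B_j .
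$$

These quantities have total expectation $(1+\tau)\bigl(B_w(w')+\frac12H_w[\alpha e]\bigr)$. The complement of (14) contributes at most $256(J+1)\beta P\le\zeta$. This proves (c).

Both $L$ and $J+1$ are at most $C\ln(nk|\mathcal R|)$. Our values of $\Lambda$ and $A$ therefore satisfy Lemma 1 with $\ln^{3/2}(nk|\mathcal R|)$ in place of $\Psi$.

If $\sqrt b$ is the smaller term in $\Psi$, use the same construction with $J=0$ and $\beta_1=\beta$. The bound $|d_1^e|\le8$ always holds, so the arguments of this subsection apply with $P=0$, $\Lambda=8\beta$ and $A=64\beta$. Both are at most $Cb/\eta$, as required. ∎
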